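# Sharp second-order error bounds for the quantized nonlinear filter

Claude

*Autonomous unpublished manuscript*

We study the marginal quantization filter of Pagès and Pham with $N$ points per time step in dimension $d$. Its known error bounds are of order $N^{-1/d}$ and carry a factor that typically grows exponentially with the horizon $n$. We prove that, with stationary quantizers, the same algorithm has mean error of order $\sqrt n\,N^{-2/d}$ on its weights and on smooth test functions. The assumptions are of Fisher information type: no mixing, contraction or filter stability is required. An example shows that both exponents are optimal. For fixed observations, we also obtain a second-order bound that covers signals without transition densities.

*Keywords:* Hellinger distance; Markov chain; nonlinear filtering; stationary quantizer; vector quantization

## 1. Introduction

We consider a signal $(X_k)_{k\ge0}$, which is an $\mathbb R^d$-valued Markov chain with transitions $P_k(x,dx')$ and marginal laws $\mu_k$. It is observed through an $\mathbb R^q$-valued process $(Y_k)$ with $Y_0=0$, and we assume throughout:

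**(H)** The pair $(X_k,Y_k)$ is Markov with transitions $P_k(x,dx')g_k(x,y,x',y')\,dy'$, where each $g_k(x,y,x',\cdot)$ is a probability density.

The quantity to be computed is the filter $\Pi_{Y,n}f=\mathbb E[f(X_n)\mid Y_1,\dots,Y_n]$.

Pagès and Pham (2005) replace $X_k$ by a quantization $\hat X_k$ with finitely many values and obtain a finite-dimensional filter $\hat\Pi_{y,n}$. Set $\Delta_k=X_k-\hat X_k$. Under Lipschitz assumptions, their Theorem 3.1 states that

$$|\Pi_{y,n}f-\hat\Pi_{y,n}f|\le\frac{K_g^n}{\phi_n(y)\vee\hat\phi_n(y)}\sum_{k=0}^nB_k^n(f,y,p)\|\Delta_k\|_p. \tag{1.1}$$

Here $K_g$ bounds the $g_k$, $\phi_n$ is the density of the observations and $\hat\phi_n$ is its quantized version. With $N$ points per step, (1.1) gives the rate $N^{-1/d}$. The prefactor typically grows exponentially in $n$, and $K_g^n/\phi_n(Y)$ has infinite mean whenever $\phi_n$ is everywhere positive.

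The closest later results are the following. Pagès and Sagna (2018) replaced the sum in (1.1) by the square root of a sum of squares and allowed locally Lipschitz densities; the order in $N$ and the exponential prefactor remain. Sellami (2010) reached the order $N^{-2/d}$, for a fixed horizon and fixed observations, by adding gradient corrections to the algorithm. Other convergence results for grid filters are due to Kalogerias and Petropulu (2016) and, under uniform ergodicity, to Farmer (2021). Time-uniform perturbation bounds are known under conditions that make the filter forget its initial law (Le Gland and Oudjane 2004; González *et al.* 2026; Del Moral and Gerber 2026).

In this paper we leave the algorithm unchanged and assume no forgetting. For stationary quantizers of optimal order and smooth $f$, we prove that

$$\Big\|\max_{m\le n}|\Pi_{Y,m}f-\hat\Pi_{Y,m}f|\Big\|_2\le C\sqrt n\,N^{-2/d}, \tag{1.2}$$

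and that this is sharp jointly in $n$ and $N$. Accuracy $\epsilon$ up to time $n$ is thus guaranteed by $O(n^{d/4}\epsilon^{-d/2})$ points per step, where (1.1) typically asks for $e^{cn}\epsilon^{-d}$.

The proof rests on two facts. First, quantizing at a single time makes the past and the future independent given the cell. The resulting error is a product of a backward and a forward sensitivity, hence of second order. Second, the errors made at times of equal parity add up like martingale differences.

Several ingredients have precedents. The use of stationarity to gain an order goes back to Pagès (1998). Products of two projection errors are familiar from Galerkin methods and Markov state models (Djurdjevac *et al.* 2012). Hybrid laws indexed by a hypercube appear in the Hellinger chain rules of Jayram (2009) and Foster *et al.* (2024); we differentiate along such laws as in the Margulis–Russo formula.

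Section 2 collects facts on a distance between laws. Section 3 contains the main theorem, and Section 4 treats fixed observations. Rates and their optimality are the subject of Section 5. Section 6 verifies the assumptions for models with Gaussian noise.

As for notation, $|\cdot|$ is the Euclidean or operator norm and $[f]_{\rm Lip}$ is the Lipschitz constant of $f$. We set $\mathcal Y_m=\sigma(Y_1,\dots,Y_m)$. The *backward kernel* $B_k(x,\cdot)$ is a version of the law of $X_{k-1}$ given $X_k=x$. Finally, $\mathcal C$ is the set of $C^1$ functions with $\|f\|_\infty,\|\nabla f\|_\infty,[\nabla f]_{\rm Lip}\le1$.

## 2. Distances between laws: preliminaries and remarks

Fix $p\in(1,\infty)$. For probability measures $\alpha,\alpha'$ with densities $a,a'$ with respect to a common measure, define $D(\alpha,\alpha')\in[0,1]$ by

$$D(\alpha,\alpha')^p=\int\Big|\frac{a-a'}{a+a'}\Big|^p\,\frac{a+a'}2 .$$

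For $p=2$ this is Le Cam's distance. Hölder's inequality gives, for a random vector $U$ and a random variable $V\ge0$ (with $0/0=0$),

$$\frac{|\mathbb EU|^p}{(\mathbb EV)^{p-1}}\le\mathbb E\,\frac{|U|^p}{V^{p-1}}. \tag{2.1}$$

Hence $D^p$ is jointly convex, and $D$ does not increase when the same Markov kernel is applied to both measures. Since $(1-u)/p\le1-u^{1/p}\le1-u$ on $[0,1]$, we also have

$$D(\alpha,\alpha')\le p\,\|a^{1/p}-a'^{1/p}\|_{L^p}\le2p\,D(\alpha,\alpha'). \tag{2.2}$$

In particular, along any finite chain of measures, $D$ obeys the triangle inequality up to the factor $2p$.

For Markov kernels, write $D(K,K')=\sup_uD(K(u,\cdot),K'(u,\cdot))$. By definition,

$$D(\alpha\otimes K,\alpha'\otimes K)=D(\alpha,\alpha'),\qquad D(\alpha\otimes K,\alpha\otimes K')\le D(K,K'), \tag{2.3}$$

so that

$$D(\alpha\otimes K,\alpha'\otimes K')\le2p\,\big(D(\alpha,\alpha')+D(K,K')\big). \tag{2.4}$$

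**Lemma 2.1.** *Let $(\alpha_x)$ and $(K_x)$ be measurable families of probability measures and Markov kernels, and let $X,X'$ be i.i.d. If $D(\alpha_X,\alpha_{X'})D(K_X,K_{X'})\le R$ for a random variable $R$, then*

$$D\big(\mathbb E[\alpha_X\otimes K_X],\ \mathbb E[\alpha_X\otimes K_{X'}]\big)\le\|R\|_p .$$

**Proof.** By exchangeability, the two measures are the expectations of

$$\tfrac12(\alpha_X\otimes K_X+\alpha_{X'}\otimes K_{X'})\quad\text{and}\quad\tfrac12(\alpha_X\otimes K_{X'}+\alpha_{X'}\otimes K_X).$$

Fix $X,X'$. Let $a,a'$ be densities of $\alpha_X,\alpha_{X'}$, and $b,b'$ those of $K_X,K_{X'}$ with respect to $K_X+K_{X'}$. The two displayed measures have densities with difference $\frac12(a-a')(b-b')$ and sum $\frac12(a+a')(b+b')$. The $p$th power of their distance is therefore

$$\iint\Big|\frac{a-a'}{a+a'}\Big|^p\Big|\frac{b-b'}{b+b'}\Big|^p\,\frac{a+a'}2\,\frac{b+b'}2\le R^p.$$

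Joint convexity concludes the proof. □

Let $M:\mathbb R^d\to\mathbb R_+$ be convex. A family $(\gamma_z)_{z\in\mathbb R^d}$ of positive probability densities is called *$M$-regular* if $z\mapsto\gamma_z(y)$ is $C^2$ and, for all $z$,

$$\int\Big|\frac{\nabla_z\gamma_z}{\gamma_z}\Big|^{2p}\gamma_z\,dy\le M(z)^{2p},\qquad\int\Big|\frac{\nabla_z^2\gamma_z}{\gamma_z}\Big|^{p}\gamma_z\,dy\le M(z)^{2p}.$$

**Lemma 2.2.** *Let $(\gamma_z)$ be $M$-regular.*

(a) *$D(\gamma_x,\gamma_{x'})\le|x-x'|\,(M(x)\vee M(x'))$.*

(b) *If $X$ has mean $m$ and $\Theta=|X-m|\,(M(X)\vee M(m))$, then $D(\mathbb E\gamma_X,\gamma_m)\le\|\Theta\|_{2p}^2$.*

(c) *If $(\gamma'_z(y,\cdot))_z$ is $M$-regular for every $y$, then $\gamma_z(y)\gamma'_z(y,y')$ is $2M$-regular.*

**Proof.** (a) Along the segment $z_t$ from $x$ to $x'$, we have $\|\partial_t\gamma_{z_t}^{1/p}\|_{L^p}\le p^{-1}|x-x'|M(z_t)$. Integrate, then use (2.2) and the convexity of $M$.

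(b) We may assume $\Theta\in L^{2p}$. Put $z_t=m+t(X-m)$ and $w_t=\mathbb E\gamma_{z_t}$. Since

$$\int\mathbb E\int_0^1|\partial_t^2\gamma_{z_t}|\,dt\,dy\le\mathbb E\Theta^2,$$

Taylor's formula and Fubini's theorem show that, for almost every $y$, the positive function $t\mapsto w_t(y)$ has an absolutely continuous derivative. Moreover, $\dot w_t=\mathbb E\partial_t\gamma_{z_t}$, $\ddot w_t=\mathbb E\partial_t^2\gamma_{z_t}$ and $\dot w_0=\nabla\gamma_m\cdot\mathbb E(X-m)=0$. By (2.1) with exponents $p$ and $2p$,

$$\int\frac{|\ddot w_t|^p}{w_t^{p-1}}\,dy\le\mathbb E\Theta^{2p},\qquad\int\frac{|\dot w_t|^{2p}}{w_t^{2p-1}}\,dy\le\mathbb E\Theta^{2p}.$$

Now $p\,\partial_t^2(w_t^{1/p})=w_t^{1/p}\big(\ddot w_t/w_t-(1-1/p)(\dot w_t/w_t)^2\big)$, and this has $L^p$ norm at most $2\|\Theta\|_{2p}^2$. As $w_t^{1/p}$ has zero derivative at $t=0$, Taylor's formula gives $p\|w_1^{1/p}-w_0^{1/p}\|_{L^p}\le\|\Theta\|_{2p}^2$. Apply (2.2).

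(c) By the product rule and the Minkowski and Cauchy–Schwarz inequalities, the relative gradient of the product has $L^{2p}$ norm at most $2M$. Its relative Hessian has $L^p$ norm at most $M^2+M^2+2M^2$. □

## 3. Approximate filter by marginal quantization: mean error

### 3.1. Method

At time $k$ we are given distinct points $x_k^i$, $1\le i\le N_k$, and a Borel partition of $\mathbb R^d$ into cells $C_k^i$ of positive $\mu_k$-measure. We set $\hat X_k=x_k^i$ on $\{X_k\in C_k^i\}$. Nearest-neighbour projections are the main example. From now on, all quantizers are assumed *stationary*:

$$\mathbb E[X_k\mid\hat X_k]=\hat X_k. \tag{3.1}$$

Optimal quadratic quantizers have this property (Graf and Luschgy 2000).

With $\hat P_k^{ij}=\mathbb P(\hat X_k=x_k^j\mid\hat X_{k-1}=x_{k-1}^i)$, the algorithm of Pagès and Pham is

$$\hat\pi_{y,0}^i=\mu_0(C_0^i),\qquad\hat\pi_{y,k}^j=\sum_i\hat\pi_{y,k-1}^i\,\hat P_k^{ij}\,g_k(x_{k-1}^i,y_{k-1},x_k^j,y_k). \tag{3.2}$$

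One then sets $\hat\phi_k(y)=\sum_j\hat\pi_{y,k}^j$, $\hat\Pi_{y,k}^j=\hat\pi_{y,k}^j/\hat\phi_k(y)$ and $\hat\Pi_{y,k}f=\sum_j\hat\Pi_{y,k}^jf(x_k^j)$.

This is the exact filter of the finite-state model with transitions $\hat P_k$ and observation densities $g_k$. Let $\hat\Lambda$ be the joint law of the states and observations of that model up to time $n$. Let $\Lambda$ be the true law of $(\hat X_0,\dots,\hat X_n,Y_1,\dots,Y_n)$.

### 3.2. Error analysis

We make the following assumptions for $0\le k\le n$. Conditions involving $B_0$, $g_0$, $P_{n+1}$ or $g_{n+1}$ are void.

**(B1)** There is a Borel function $L_k\ge0$ such that, for all $x,x'$ in a set of full $\mu_k$-measure,

$$D\big(P_{k+1}(x,\cdot),P_{k+1}(x',\cdot)\big)\vee D\big(B_k(x,\cdot),B_k(x',\cdot)\big)\le|x-x'|\,\big(L_k(x)+L_k(x')\big).$$

**(B2)** There is a convex function $M_k$ such that the families $z\mapsto g_k(x,y,z,\cdot)$ and $z\mapsto g_{k+1}(z,y,x,\cdot)$ are $M_k$-regular for all $x,y$.

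Choose $r,s\in[2p,\infty]$ with $1/r+1/s=1/(2p)$. Set $\bar p=p\wedge2$ and

$$\kappa_k=1+\|L_k(X_k)\|_r+\|M_k(X_k)\|_r,\qquad\mathcal E_n=\Big(\sum_{k=0}^n\big(\kappa_k\|\Delta_k\|_s\big)^{2\bar p}\Big)^{1/\bar p}.$$

These quantities are assumed finite. In this section, $c$ denotes constants depending only on $p$.

**Theorem 3.1.** *Assume* (B1) *and* (B2). *Then*

$$D(\Lambda,\hat\Lambda)\le c\,\mathcal E_n, \tag{3.3}$$

$$\Big\|\max_{1\le m\le n}\sum_i\big|\Pi_{Y,m}(C_m^i)-\hat\Pi_{Y,m}^i\big|\Big\|_p\le c\,\mathcal E_n, \tag{3.4}$$

$$\Big\|\max_{1\le m\le n}\,\sup_{f\in\mathcal C}\big|\Pi_{Y,m}f-\hat\Pi_{Y,m}f\big|\Big\|_p\le c\,\mathcal E_n. \tag{3.5}$$

*For every bounded Lipschitz function $f$,*

$$\|\Pi_{Y,n}f-\hat\Pi_{Y,n}f\|_p\le[f]_{\rm Lip}\|\Delta_n\|_p+c\,\|f\|_\infty\,\mathcal E_n. \tag{3.6}$$

*The norms are taken under the true law $\mathbb P$.*

**Remark 3.1.** For the Lipschitz test functions of (1.1), only one first-order term survives in (3.6), and it does not accumulate over time. Since (3.3) concerns whole paths, it also gives the likelihood estimate $\int|\phi_n-\hat\phi_n|\,dy\le c\,\mathcal E_n$.

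**Remark 3.2.** Assumptions (B1)–(B2) neither imply nor follow from those of (1.1). They allow unbounded $g_k$, and expanding dynamics produce no exponential factor in front of the quantization errors. On the other hand, (B1) requires transitions from nearby points to overlap. Section 4 dispenses with this requirement.

The proof has three steps. We build a model in which each time is quantized with probability $t$, and bound the effect of quantizing one time (Lemma 3.1). We then sum these effects (Lemma 3.2). Finally, we pass from path laws to filters.

Let $\nu_k^i=\mu_k(\cdot\mid C_k^i)$ and $t\in[0,1]$. Under a probability $\mathbb Q_t$, generate the following variables successively for $k=0,\dots,n$, each with fresh randomness:

- $Z_k\sim P_k(Z'_{k-1},\cdot)$, with $Z_0\sim\mu_0$. If $Z_k\in C_k^i$, write $\hat Z_k=x_k^i$.
- A Bernoulli variable $I_k$ of mean $t$. If $I_k=0$, set $Z'_k=\xi_k=Z_k$. If $I_k=1$, draw $Z'_k\sim\nu_k^i$ and set $\xi_k=x_k^i$.
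- For $k\ge1$, $Y_k$ with density $g_k(\xi_{k-1},Y_{k-1},\xi_k,\cdot)$.

Put $S_k=(I_k,Z_k,Z'_k)$. The sequence $(S_k,Y_k)$ is Markov. Resampling within a cell preserves $\mu_k$, so by induction $Z_k$ and $Z'_k$ have law $\mu_k$ for every $t$. Let $\Lambda_t$ be the law of

$$O=(\hat Z_0,\dots,\hat Z_n,Y_1,\dots,Y_n).$$

Then $\Lambda_0=\Lambda$ and $\Lambda_1=\hat\Lambda$.

We shall need two moment bounds. Given $k$, choose a cell $i$ with probability $\mu_k(C_k^i)$ and then two independent points $X,X'$ with law $\nu_k^i$. Write $\mathbb E_i$ for expectation given $i$, and set

$$\ell=|X-X'|\,\big((L_k+M_k)(X)+(L_k+M_k)(X')\big),\qquad\Theta=|X-x_k^i|\,\big(M_k(X)\vee M_k(x_k^i)\big).$$

We have $\|X-X'\|_s\le2\|\Delta_k\|_s$. By (3.1) and convexity, $\|M_k(\hat X_k)\|_r\le\|M_k(X_k)\|_r$. Hölder's inequality then yields

$$\|\ell\|_{2p}\le4\kappa_k\|\Delta_k\|_s,\qquad\|\Theta\|_{2p}\le2\kappa_k\|\Delta_k\|_s. \tag{3.7}$$

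**Lemma 3.1.** *Let $0<t<1$, $W_k=(S_j,Y_j)_{j<k}$ and $H_k=(\hat Z_k,W_k,S_{k+1},Y_k,Y_{k+1})$. Let $\Xi_0$ and $\Xi_1$ be the laws of $H_k$ under $\mathbb Q_t$ given $I_k=0$ and given $I_k=1$. Then*

$$D(\Xi_0,\Xi_1)\le c\,\kappa_k^2\|\Delta_k\|_s^2 .$$

**Proof.** For $k=0$ and $k=n$, the variables and density factors that do not exist are omitted.

The pair $(Z'_{k-1},Z_k)$ has the law of $(X_{k-1},X_k)$, and $W_k$ is independent of $Z_k$ given $Z'_{k-1}$. Hence the law $\alpha_x$ of $W_k$ given $Z_k=x$ is the image of $B_k(x,\cdot)$ under a Markov kernel that does not depend on $x$. Likewise, the law $\beta_x$ of $S_{k+1}$ given $Z'_k=x$ is the image of $P_{k+1}(x,\cdot)$ under a fixed kernel. By (B1),

$$D(\alpha_x,\alpha_{x'})\vee D(\beta_x,\beta_{x'})\le|x-x'|\,\big(L_k(x)+L_k(x')\big). \tag{3.8}$$

Given $(W_k,S_k,S_{k+1})$, the pair $(Y_k,Y_{k+1})$ has density $G_{\xi_k}$, where

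$$G_z(y',y'')=g_k(\xi_{k-1},Y_{k-1},z,y')\,g_{k+1}(z,y',\xi_{k+1},y'').$$

We regard $G_z$ as a kernel with argument $(W_k,S_{k+1})$. For each value of that argument, the family $(G_z)$ is $2M_k$-regular by Lemma 2.2(c).

The variable $I_k$ is independent of $(W_k,Z_k)$. So $\{\hat Z_k=x_k^i\}$ has probability $\mu_k(C_k^i)$ under both $\Xi_0$ and $\Xi_1$. Conditionally on this event, $\Xi_0$ and $\Xi_1$ are the first and last terms of the chain

$$\mathbb E_i[\alpha_X\otimes\beta_X\otimes G_X],\quad\mathbb E_i[\alpha_X\otimes\beta_X\otimes G_{X'}],\quad\mathbb E_i[\alpha_X\otimes\beta_X]\otimes G_{x_k^i},\quad\mathbb E_i[\alpha_X\otimes\beta_{X'}]\otimes G_{x_k^i}.$$

We bound the three consecutive distances.

1. By (2.4) and (3.8), $D(\alpha_X\otimes\beta_X,\alpha_{X'}\otimes\beta_{X'})\le4p\ell$. By Lemma 2.2(a), $D(G_X,G_{X'})\le2\ell$. Lemma 2.1 bounds the first distance by $8p(\mathbb E_i\ell^{2p})^{1/p}$.
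2. The second measure equals $\mathbb E_i[\alpha_X\otimes\beta_X]\otimes\mathbb E_iG_{X'}$, and $\mathbb E_iX'=x_k^i$. By (2.3) and Lemma 2.2(b), the second distance is at most $4(\mathbb E_i\Theta^{2p})^{1/p}$.
3. By (2.3), (3.8) and Lemma 2.1, the third distance is at most $(\mathbb E_i\ell^{2p})^{1/p}$.

Averaging $p$th powers over the cells gives $D(\Xi_0,\Xi_1)^p\le c\,\mathbb E[\ell^{2p}+\Theta^{2p}]$. It remains to use (3.7). □

**Lemma 3.2.** *Let $0<t<1$ and $J_k=(I_k-t)/(t(1-t))$. With expectations and norms taken under $\mathbb Q_t$,*

$$\Big\|\mathbb E\Big[\sum_{k=0}^nJ_k\,\Big|\,O\Big]\Big\|_p\le c\,\big(t\wedge(1-t)\big)^{1/p-1}\,\mathcal E_n .$$

**Proof.** It suffices to treat separately the sums over $k\equiv e\pmod 2$, for $e=0,1$. Let $\mathcal G$ be generated by $O$ and all the $S_j$ with $j\not\equiv e$. For $k\equiv e$, let $\mathcal F_k$ be generated by those among these variables whose time index is at most $k+1$. Then

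$$\mathcal F_k\subset\sigma(H_k),\qquad\mathcal F_{k-2}\subset\sigma(W_k)\cap\mathcal F_k .$$

If $k\ge n-1$, then $\mathcal F_k=\mathcal G$. Otherwise, $\mathcal G$ is obtained from $\mathcal F_k$ by adding functions of $(S_j,Y_j)_{j\ge k+2}$. These are conditionally independent of $(S_j,Y_j)_{j\le k+1}$ given $(S_{k+1},Y_{k+1})$, which is $\mathcal F_k$-measurable. In both cases,

$$\zeta_k:=\mathbb E[J_k\mid\mathcal G]=\mathbb E[J_k\mid\mathcal F_k].$$

Since $J_k$ is centred and independent of $W_k$, the $\zeta_k$, $k\equiv e$, are martingale differences. Conditional expectation is an $L^p$ contraction, so Burkholder's inequality gives

$$\Big\|\mathbb E\Big[\sum_{k\equiv e}J_k\,\Big|\,O\Big]\Big\|_p\le\Big\|\sum_{k\equiv e}\zeta_k\Big\|_p\le c\,\Big\|\Big(\sum_{k\equiv e}\zeta_k^2\Big)^{1/2}\Big\|_p\le c\,\Big(\sum_{k\equiv e}\|\zeta_k\|_p^{\bar p}\Big)^{1/\bar p}.$$

Let $a_0,a_1$ be densities of $\Xi_0,\Xi_1$. By Bayes' formula, $\mathbb E[J_k\mid H_k]=(a_1-a_0)/((1-t)a_0+ta_1)$. Therefore

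$$\|\zeta_k\|_p^p\le\int\frac{|a_1-a_0|^p}{((1-t)a_0+ta_1)^{p-1}}\le2\,\big(t\wedge(1-t)\big)^{1-p}D(\Xi_0,\Xi_1)^p,$$

and Lemma 3.1 applies. □

**Proof of Theorem 3.1.** *Proof of (3.3).* With respect to the product of counting and Lebesgue measures, $\Lambda_t$ has density

$$\lambda_t=\sum_{\iota\in\{0,1\}^{n+1}}t^{|\iota|}(1-t)^{n+1-|\iota|}\lambda^\iota .$$

Here $|\iota|=\sum_k\iota_k$, and $\lambda^\iota$, the density of $O$ given $I=\iota$, does not depend on $t$. At each point, $\lambda_t$ either vanishes for all $t$ or is positive on $(0,1)$. Differentiation gives $\dot\lambda_t/\lambda_t=\mathbb E_{\mathbb Q_t}[\sum_kJ_k\mid O]$. By (2.2), Minkowski's inequality and Lemma 3.2,

$$D(\Lambda,\hat\Lambda)\le\int_0^1\|\dot\lambda_t/\lambda_t\|_{L^p(\Lambda_t)}\,dt\le c\,\mathcal E_n\int_0^1\big(t\wedge(1-t)\big)^{1/p-1}dt.$$

The last integral is finite.

*Proof of (3.4).* Let $\mathbb M=(\Lambda+\hat\Lambda)/2$ and write $d\Lambda=(1+w)\,d\mathbb M$, $d\hat\Lambda=(1-w)\,d\mathbb M$. Then $\|w\|_{L^p(\mathbb M)}=D(\Lambda,\hat\Lambda)$. If $|F|\le1$ and $\varphi=\Lambda[F\mid\mathcal Y_m]$, then $\mathbb M[(1+w)(F-\varphi)\mid\mathcal Y_m]=0$, whence

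$$\big|\mathbb M[F\mid\mathcal Y_m]-\varphi\big|\le2\,\mathbb M\big[|w|\,\big|\,\mathcal Y_m\big].$$

The same holds for $\hat\Lambda$. Letting $F$ range over the finitely many $\pm1$-valued functions of the state at time $m$, we obtain

$$\sum_i\big|\Pi_{Y,m}(C_m^i)-\hat\Pi_{Y,m}^i\big|\le4\,\mathbb M\big[|w|\,\big|\,\mathcal Y_m\big].$$

Doob's inequality under $\mathbb M$, the bound $\Lambda\le2\mathbb M$ and (3.3) give (3.4).

*Proof of (3.5) and (3.6).* Write

$$\Pi_{Y,m}f-\hat\Pi_{Y,m}f=\mathbb E[f(X_m)-f(\hat X_m)\mid\mathcal Y_m]+\sum_if(x_m^i)\big(\Pi_{Y,m}(C_m^i)-\hat\Pi_{Y,m}^i\big).$$

The sum is controlled by (3.4), and (3.6) follows at once. By Taylor's formula at $\hat X_m$, the first term is bounded, simultaneously for all $f\in\mathcal C$, by

$$R_m=\mathbb E\big[\,|\bar\Delta_m|+\tfrac12|\Delta_m|^2\,\big|\,\mathcal Y_m\big],\qquad\bar\Delta_m=\mathbb E[\Delta_m\mid\hat X_m,\mathcal Y_m].$$

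Take $X,X',\ell$ as in (3.7) with $k=m$, and let $a_x$ be the density of $(Y_1,\dots,Y_m)$ given $X_m=x$. This law is a marginal of $\alpha_x\otimes g_m(\cdot,\cdot,x,\cdot)$, with $\alpha_x$ constructed at $t=0$, where (3.8) still holds. Thus $D(a_X,a_{X'})\le2p\ell$ by (2.4) and Lemma 2.2(a). On $\{\hat X_m=x_m^i\}$, Bayes' formula and (3.1) give

$$\bar\Delta_m=\frac{\mathbb E_i[(X-x_m^i)a_X]}{\mathbb E_i[a_X]}=\frac{\mathbb E_i[(X-X')(a_X-a_{X'})]}{\mathbb E_i[a_X+a_{X'}]},$$

the densities being evaluated at the observations. Given the cell, the observations have density $\frac12\mathbb E_i[a_X+a_{X'}]$. So (2.1) and (3.7) imply

$$\|\bar\Delta_m\|_p\le\big\|\,|X-X'|\,D(a_X,a_{X'})\big\|_p\le2p\,\|X-X'\|_{2p}\|\ell\|_{2p}\le c\,\kappa_m\|\Delta_m\|_s^2 .$$

Hence $\|R_m\|_p\le c\,\kappa_m^2\|\Delta_m\|_s^2$. Finally, $\|\max_mR_m\|_p\le(\sum_m\|R_m\|_p^p)^{1/p}\le c\,\mathcal E_n$. □

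## 4. Approximate filter by marginal quantization: fixed observations

We now fix $n$ and observations $y$ with $\phi_n(y)>0$, and work under the assumptions of (1.1) in place of (B1)–(B2). A kernel $P$ is *Lipschitz* if $[P\varphi]_{\rm Lip}\le C[\varphi]_{\rm Lip}$ for some $C$ and all Lipschitz $\varphi$.

**(A1)** The kernels $P_k$ are Lipschitz.

**(A2)** The $g_k$ are bounded by $K_g$, and the functions $\bar g_k(x,x')=g_k(x,y_{k-1},x',y_k)/K_g$ are Lipschitz.

**Theorem 4.1.** *Assume* (A1) *and* (A2). *Let $f$ be bounded and Lipschitz, and set $\delta=\max_{k\le n}\|\Delta_k\|_2$.*

(a) *Suppose that, almost surely, each $\bar g_k$ is differentiable at $(X_{k-1},X_k)$ and $f$ is differentiable at $X_n$. Then $\Pi_{y,n}f-\hat\Pi_{y,n}f=o(\delta)$ as $\delta\to0$.*

(b) *Suppose that $f$ and the $\bar g_k$ have Lipschitz gradients and that the $B_k$ are Lipschitz. Then there is a constant $C$, independent of the quantizers, such that, whenever $\hat\phi_n(y)>0$,*

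$$|\Pi_{y,n}f-\hat\Pi_{y,n}f|\le C\,\frac{K_g^n}{\phi_n(y)\vee\hat\phi_n(y)}\,\delta^2 .$$

**Remark 4.1.** By Rademacher's theorem, the hypothesis of (a) is automatic when each pair $(X_{k-1},X_k)$ has a density. In that case, no fixed test function attains the order of (1.1) with $p=2$. The condition on $B_k$ in (b) follows from (A1) for stationary reversible signals. It also holds for all linear Gaussian signals, degenerate or not.

**Proof.** Write $E_k=\mathbb E[\,\cdot\mid\hat X_k]$. Let $\rho$ stand for any quantity that is $o(1)$ in case (a) and $O(\delta)$ in case (b).

For a bounded random vector $\Psi$ not depending on the quantizers, put $\omega_k(\Psi)=\|\mathbb E[\Psi\mid X_k]-E_k\Psi\|_2$. If $\mathbb E[\Psi\mid X_k]$ is a Lipschitz function of $X_k$, then $\omega_k(\Psi)=O(\delta)$. In general $\omega_k(\Psi)=o(1)$, because Lipschitz functions are dense in $L^2(\mu_k)$. By orthogonality,

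$$|\mathbb E[\Psi\cdot R]|\le\omega_k(\Psi)\|R\|_2\quad\text{if $R$ is $\sigma(X_k)$-measurable and $E_kR=0$.} \tag{4.1}$$

Set $G_k=\bar g_k(X_{k-1},X_k)$ and $\hat G_k=\bar g_k(\hat X_{k-1},\hat X_k)$. Starting from $U_n=f(X_n)$ and $V_0=\hat V_0=1$, define

$$U_{k-1}=\mathbb E[G_kU_k\mid X_{k-1}],\qquad V_k=\mathbb E[V_{k-1}G_k\mid X_k],\qquad\hat V_k=E_k[\hat V_{k-1}\hat G_k].$$

Then $|U_k|\le\|f\|_\infty$ and $0\le V_k,\hat V_k\le1$. If $P$ is a Lipschitz kernel and $F$ is bounded and Lipschitz, so is $x\mapsto\int F(x,x')P(x,dx')$. Thus $U_k$ is a Lipschitz function of $X_k$, and in case (b) so is $V_k$. In particular, $\|U_k-E_kU_k\|_2=O(\delta)$. Since $\|G_k-\hat G_k\|_2=O(\delta)$,

$$\|V_k-\hat V_k\|_2\le\omega_k(V_k)+\|V_{k-1}-\hat V_{k-1}\|_2+O(\delta),$$

and so $\|V_k-\hat V_k\|_2=\rho$ for all $k\le n$.

The unnormalized filters are $\pi f=K_g^n\mathbb EU_0$ and, by (3.2), $\hat\pi f=K_g^n\mathbb E[\hat V_nf(\hat X_n)]$. Telescoping $\mathbb E[\hat V_kU_k]$ gives

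$$\frac{\pi f-\hat\pi f}{K_g^n}=\sum_{k=1}^n\mathbb E\big[\hat V_{k-1}G_k(U_k-E_kU_k)\big]+\sum_{k=1}^n\mathbb E\big[\hat V_{k-1}(G_k-\hat G_k)E_kU_k\big]+\mathbb E\big[\hat V_n(f(X_n)-f(\hat X_n))\big].$$

In the first sum, replacing $\hat V_{k-1}$ by $V_{k-1}$ costs $\delta\rho$. What remains is of order $\delta\rho$ by (4.1), since $\omega_k(V_{k-1}G_k)=\omega_k(V_k)$.

In the second sum, replacing $\hat V_{k-1}E_kU_k$ by $V_{k-1}U_k$ costs $\delta\rho$. Next expand

$$G_k-\hat G_k=\nabla_1\bar g_k\cdot\Delta_{k-1}+\nabla_2\bar g_k\cdot\Delta_k+(|\Delta_{k-1}|+|\Delta_k|)\,T_k,$$

with gradients evaluated at $(X_{k-1},X_k)$. In case (a), $T_k$ is bounded and tends to $0$ in probability. In case (b), $|T_k|\le C(|\Delta_{k-1}|+|\Delta_k|)$. Either way $\|T_k\|_2=\rho$, so the remainder contributes $\delta\rho$.

By (3.1), inequality (4.1) applies to the two linear terms, with $\Psi_j=V_{k-1}U_k\nabla_j\bar g_k$. In case (b), $\mathbb E[\Psi_1\mid X_{k-1}]$ is Lipschitz because $P_k$ is, and $\mathbb E[\Psi_2\mid X_k]$ is Lipschitz because $B_k$ is. These terms are therefore of order $\delta\rho$ in both cases.

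The last term is handled in the same way, with $\Psi=V_n\nabla f(X_n)$. We have shown that $|\pi f-\hat\pi f|\le K_g^n\delta\rho$, and the same holds for $f=\mathbf 1$. In particular, $\hat\phi_n(y)>0$ for small $\delta$. We conclude with the elementary inequality

$$|\Pi_{y,n}f-\hat\Pi_{y,n}f|\le\frac{|\pi f-\hat\pi f|+\|f\|_\infty|\pi\mathbf 1-\hat\pi\mathbf 1|}{\phi_n(y)\vee\hat\phi_n(y)}.\qquad\square$$

## 5. Convergence rates of the quantized filter

We use two known results on quantization; see Pagès and Sagna (2018, Theorems 4.1 and 4.3).

- *Pierce's bound.* If $1\le s<s'<\infty$, an $L^s$-optimal grid $\Gamma$ of size at most $N$ satisfies $\|X-{\rm Proj}_\Gamma X\|_s\le C_{d,s,s'}\|X\|_{s'}N^{-1/d}$.
- *Distortion mismatch.* If $X$ has a density and moments of all orders, its optimal quadratic quantizers of size $N$ satisfy $\|X-\hat X\|_s=O(N^{-1/d})$ for every $s<d+2$.

Moving each point of a grid to the centroid of its Voronoi cell gives the *centred* quantizer $\hat X=\mathbb E[X\mid{\rm Proj}_\Gamma X]$. It is stationary, and $\|X-\hat X\|_s\le2\|X-{\rm Proj}_\Gamma X\|_s$. Substituting these bounds in $\mathcal E_n$ proves the following result.

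**Theorem 5.1.** *Assume* (B1) *and* (B2) *for all $k$, with $\sup_k\kappa_k<\infty$ and $s<\infty$. Then*

$$\mathcal E_n\le C\,n^{1/\bar p}N^{-2/d}\qquad(n,N\ge1),$$

*with $C$ independent of $n$ and $N$, in each of the following cases.*

(a) *$\sup_k\|X_k\|_{s'}<\infty$ for some $s'>s$, and the quantizers are centred $L^s$-optimal grids of size at most $N$.*

(b) *The $X_k$ have a common law with a density and all moments, $s<d+2$, and the quantizers are optimal quadratic ones of size $N$.*

Case (a) with $p=2$ gives (1.2) in every dimension. For the models of Section 6, $p$ and $r<\infty$ are arbitrary. Case (b) then gives (1.2) for $d\ge3$, and the bound $C_\epsilon\,n^{2/(d+2)+\epsilon}N^{-2/d}$ for $d=1,2$ and every $\epsilon>0$.

### 5.1. Optimality of the rate

Let $Q_0=[0,1]^d$ and $Q_1=Q_0+(3,0,\dots,0)$, with uniform laws $\mathsf U_0$ and $\mathsf U_1$. Choose a smooth compactly supported function $\chi:\mathbb R^d\to[0,1]$ equal to $j$ on $Q_j$. Choose also a smooth compactly supported function $a$ with $|a|\le\frac12$ such that

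$$a=0\ \text{ on }Q_0,\qquad a(x)=c_0\big(d/12-|x-o|^2\big)\ \text{ on }Q_1,$$

where $o$ is the centre of $Q_1$ and $c_0>0$. With $\varphi$ the standard normal density on $\mathbb R$, define

$$\mu_0=\tfrac12(\mathsf U_0+\mathsf U_1),\qquad P_k(x,\cdot)=(1-\chi(x))\mathsf U_0+\chi(x)\mathsf U_1,\qquad g_k=\varphi(y')\big(1+a(x')\,{\rm sign}\,y'\big).$$

The signal is stationary and reversible. The model satisfies (A1) and (A2). It also satisfies (B1) and (B2) for every $p$, with $L_k=1$ and with $M_k$ a constant independent of $k$.

**Theorem 5.2.** *In this model, take any stationary quantizers with at most $N$ points and no cell charging both cubes. There is a constant $c>0$, independent of $n$, $N$ and the quantizers, such that*

$$\mathbb E\big|\Pi_{Y,n}\chi-\hat\Pi_{Y,n}\chi\big|\ge c\,\min\big(1,\sqrt n\,N^{-2/d}\big).$$

**Remark 5.1.** For large $N$, the condition on the cells holds for both families of quantizers in Theorem 5.1. Indeed, if a Voronoi cell meets both cubes, some point of the support is at distance at least $1$ from the grid, which keeps the quantization error bounded away from $0$. A multiple of $\chi$ lies in $\mathcal C$, so (1.2) is sharp.

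**Proof.** The signal never leaves its initial cube. Given that cube, the $X_k$ are i.i.d. uniform. Since $\int a\,d\mathsf U_0=\int a\,d\mathsf U_1=0$, the $Y_k$ are i.i.d. standard normal and independent of the cube. Thus $\Pi_{Y,n}\chi=\frac12$.

By (3.1), each grid point lies in the cube charged by its cell. Moreover, $\hat P_k^{ij}=\mathsf U_l(C_k^j)$ when $x_{k-1}^i\in Q_l$. So (3.2) gives $\hat\Pi_{Y,n}\chi=R/(1+R)$, where

$$R=\prod_{k=1}^n(1+\theta_k\,{\rm sign}\,Y_k),\qquad\theta_k=\mathbb E[a(\hat X_k)\mid X_k\in Q_1]=c_0\,\mathbb E\big[|\Delta_k|^2\,\big|\,X_k\in Q_1\big].$$

The last equality follows from (3.1) and Pythagoras' theorem. Any $N$ balls of volume $1/(2N)$ cover at most half of $Q_1$, so $\theta_k\ge c_1N^{-2/d}$ for some $c_1>0$.

We have $\log R\le T:=\sum_k\theta_k\,{\rm sign}\,Y_k$. The variable $T$ is symmetric and $\mathbb ET^4\le3(\mathbb ET^2)^2$. By the Paley–Zygmund inequality, $T\le-\frac12\|T\|_2$ with probability at least $3/32$. On that event,

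$$\tfrac12-\hat\Pi_{Y,n}\chi=\tfrac12\tanh\big(-\tfrac12\log R\big)\ge\tfrac12\tanh\big(\tfrac14c_1\sqrt n\,N^{-2/d}\big).\qquad\square$$

The first-order term in (3.6) is also needed if the bound is to hold uniformly over Lipschitz functions. For $f(x)=1\wedge\min_i|x-x_n^i|$ we have $\hat\Pi_{Y,n}f=0$, whereas the same covering argument gives $\mathbb E\,\Pi_{Y,n}f\ge cN^{-1/d}$.

### 5.2. Application to mixing signals

By Theorem 5.2, a bound uniform in $n$ requires a further hypothesis. Suppose that Theorem 5.1 applies with $p=2$ and that $g_k$ depends only on $(x',y')$. Suppose also that $\epsilon\,\varpi_k\le P_k(x,\cdot)\le\epsilon^{-1}\varpi_k$ for all $x$ and $k$, where $\epsilon\in(0,1)$ and the $\varpi_k$ are probability measures. The matrices $\hat P_k$ inherit this condition.

Under it, two filters started from different laws and run for $m$ steps on the same observations differ by at most $2(1-\epsilon^2)^m$ on functions bounded by $1$ (Del Moral and Guionnet 2001; Cappé *et al.* 2005, Section 4.3). For $n>m$, restart the exact and quantized filters at time $n-m$ from the laws of $X_{n-m}$ and $\hat X_{n-m}$, and apply (3.5) on the remaining $m$ steps. For $n\le m$, apply (3.5) directly. For $f\in\mathcal C$, the $L^2$ error is then at most $C\sqrt m\,N^{-2/d}+4(1-\epsilon^2)^m$. Taking $m$ of order $\log N$ gives

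$$\sup_{n\ge1}\|\Pi_{Y,n}f-\hat\Pi_{Y,n}f\|_2\le C\,N^{-2/d}\sqrt{\log N}\qquad(N\ge2).$$

## 6. Models with Gaussian noise

Consider the system

$$X_k=b_k(X_{k-1})+\sigma_k(X_{k-1})\varepsilon_k,\qquad Y_k=h_k(X_{k-1},Y_{k-1},X_k)+\tau_k(X_{k-1},Y_{k-1},X_k)\eta_k,$$

where the $\varepsilon_k,\eta_k$ are independent standard Gaussian vectors, independent of $X_0$.

**Proposition 6.1.** *Assume that, with bounds uniform in $k$ and in all arguments:*

- *$b_k$ and $\sigma_k$ are Lipschitz;*
- *$\sigma_k$ and $\tau_k$ are square matrices with bounded inverses;*
- *$h_k$ and $\tau_k$ are $C^2$ in the signal variables, with bounded first and second derivatives.*

*Then, for every initial law, every $p>1$ and every $r\in[2p,\infty)$, assumptions* (B1) *and* (B2) *hold with $\sup_k\kappa_k<\infty$.*

**Proof.** Let $\gamma_z$ be the density of $h(z)+\tau(z)\eta$, and put $e=\tau(z)^{-1}(y-h(z))$. Then

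$$\log\gamma_z=-\tfrac12|e|^2-\log|\det\tau|+{\rm const},\qquad\partial e=-\tau^{-1}\partial h-\tau^{-1}(\partial\tau)e .$$

So the first two derivatives of $\log\gamma_z$ are polynomials of degree at most $2$ in $e$ with bounded coefficients. Under $\gamma_z$, the vector $e$ is standard Gaussian. This gives (B2) with constant $M_k$.

For the kernels $P_{k+1}$, the same computation of the first derivative is valid almost everywhere along each segment, because Lipschitz functions are absolutely continuous. The proof of Lemma 2.2(a) then gives the forward half of (B1) with a constant weight.

It remains to treat $B_k$. Let $\varrho_x(u)$ be the density of $P_k(u,\cdot)$ at $x$. It is positive and bounded, and $B_k(x,du)$ is the normalization of $\varrho_x(u)\mu_{k-1}(du)$. Let $A$ bound $|\sigma_k^{-1}|$, and set $e_x(u)=\sigma_k(u)^{-1}(x-b_k(u))$ and $w=A|x-x'|$. Where $\varrho_x\ge\varrho_{x'}$,

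$$0\le1-(\varrho_{x'}/\varrho_x)^{1/p}\le1\wedge\log(\varrho_x/\varrho_{x'})\le1\wedge\big(|e_x|w+\tfrac12w^2\big)\le(1+|e_x|)\,w .$$

The symmetric bound holds elsewhere. Put $v_x=\varrho_x^{1/p}$ and $\psi(x)^p=\int(1+|e_x(u)|)^pB_k(x,du)$. In the norm of $L^p(\mu_{k-1})$, we obtain

$$\|v_x-v_{x'}\|\le w\,\big(\psi(x)\|v_x\|+\psi(x')\|v_{x'}\|\big).$$

In any normed space, $\big\|v/\|v\|-v'/\|v'\|\big\|\le2\|v-v'\|/(\|v\|\vee\|v'\|)$. With (2.2), this yields

$$D\big(B_k(x,\cdot),B_k(x',\cdot)\big)\le2pA\,|x-x'|\,\big(\psi(x)+\psi(x')\big).$$

Finally, $\psi(X_k)^p=\mathbb E[(1+|\varepsilon_k|)^p\mid X_k]$. By Jensen's inequality, $\|\psi(X_k)\|_r\le\|1+|\varepsilon_k|\|_r$, which does not depend on $k$. □

**Remark 6.1.** Proposition 6.1 covers the Kalman–Bucy experiments of Pagès and Pham. Their stochastic volatility model has $\tau(x)=\tau_0+\tau_1|x|$ with $\tau_0>0$ and $\tau_1>0$, which is smooth on each half-line. The proof of Theorem 3.1 uses (B2) only on the convex hull of each cell. That model is therefore covered whenever no cell has points on both sides of $0$, for instance with symmetric grids of even size.

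Two questions are left open. Our argument uses the preservation of the marginals $\mu_k$, so it does not cover Markovian quantization. Also, the mixing condition of Section 5.2 excludes Gaussian autoregressions, for which we prove (1.2) but no bound uniform in $n$.
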